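# Sharp Sample Size Bounds for Testing Few Modes Against Many in Total Variation

Claude

*Autonomous unpublished manuscript*

We consider testing whether a density on the line has at most $m$ modes, against densities that have at most $M$ modes and lie at total variation distance at least $\epsilon$ from the hypothesis. No smoothness and no bound on the density are assumed. For $m\le M^{1-\gamma}$ and small $\epsilon$, the necessary and sufficient sample size is of order
$$\frac{M\log^2(1/\epsilon)}{\epsilon\log M}+\frac{M}{\epsilon^2\log^3M},$$
with constants depending only on $\gamma\in(0,1)$. Excess difference tests calibrated by the oscillation bound do not attain this order. A test based on local excess masses does.

KEY WORDS: Excess mass; Minimax testing; Moment matching; Multimodality.

## 1. INTRODUCTION

We ask how many observations are needed to detect that a distribution has too many modes, when the violation is measured by the probability mass that must be moved to repair it.

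Müller and Sawitzki (1991) interpreted their excess mass difference in this way. For a bimodal distribution it equals the mass to be moved, and it can be estimated at rate $n^{-1/2}$. They noted that the corresponding statement for three modes against two is only an inequality. They also suggested that allowing for further modes may improve power. This leaves open what can be guaranteed against $M$ modes.

An excess mass difference examines one density level at a time, whereas the mass to be moved may be spread over many levels. We show that such spreading is an obstacle for every test, and we find its cost up to constants. If the hypothesis allows $m\le M^{1-\gamma}$ modes and $\epsilon$ is small, the required sample size is of order
$$R(M,\epsilon)=\frac{M\log^2(1/\epsilon)}{\epsilon\log M}+\frac{M}{\epsilon^2\log^3M}.\tag{1}$$

Much of the later work on excess mass tests concerns calibration (Cheng and Hall 1998; Ameijeiras-Alonso, Crujeiras, and Rodríguez-Casal 2019). The closest upper bound is due to Daskalakis, Diakonikolas, and Servedio (2014), who test monotonicity of a discrete $M$-modal distribution with $O(M/\epsilon^2)$ observations, whatever the size of the domain. The best lower bound known to us for that problem, or for unimodality, is of order $\sqrt M/\epsilon^2$. It comes from perturbing the uniform distribution (Paninski 2008; Acharya, Daskalakis, and Kamath 2015). Neither bound is sharp. In the white noise model, Juditsky and Nemirovski (2002) showed that testing monotonicity of a Hölder signal is as hard as estimating the signal, up to logarithms. Our problem shows a related effect, but no smoothness class fixes the location or the scale of the violations.

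Several tools are borrowed. Moment matching and unbiased estimation of approximating functions follow Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Chebyshev extrapolation, and the reweighting of a prior by $1/x$, were used for support size estimation by Wu and Yang (2019). Making distributions monotone by stretching their cells geometrically is an idea of Daskalakis et al. (2013). Comparing adjacent intervals and flattening violations appear in Daskalakis et al. (2014). The main additional step is to show that distance from the hypothesis forces a set of violating triples of sufficiently large probability (Lemmas 4 and 5).

Section 2 gives examples that limit the power of excess difference tests. Section 3 states the lower bound, Section 4 constructs the test, and Section 5 discusses the resulting order. Proofs are in Appendix A. Appendix B constructs the scores used by the test.

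## 2. EXCESS MASS AND THE MASS TO BE MOVED

An *$m$-pattern* $\Pi$ consists of turning points $t_1\le\dots\le t_{2m-1}$. They cut the line into $2m$ closed *pieces*, called alternately rising and falling, the first one rising. A density *follows* $\Pi$ if it is nondecreasing in the interior of each rising piece and nonincreasing in the interior of each falling piece. Let $\mathcal M_m$ be the class of distributions with a density that follows some $m$-pattern. The mass to be moved is
$$d_m(F)=\inf_{G\in\mathcal M_m}d(F,G),\qquad d(F,G)=\tfrac12\int|f-g|.$$

Let $n^*(m,M,\epsilon)$ be the smallest sample size for which some test, possibly randomized, rejects with probability at most $1/3$ on $\mathcal M_m$ and at least $2/3$ on $\{F\in\mathcal M_M:d_m(F)\ge\epsilon\}$.

Put $H_\lambda=F-\lambda\,\mathrm{Leb}$, and let $\mathbf E_j(\lambda)$ be the supremum of $H_\lambda$ over unions of at most $j$ intervals. Using the empirical distribution $F_n$ gives $H_{n,\lambda}$ and $\mathbf E_{n,j}$. The components of $\{f\ge\lambda\}$ are the $\lambda$-clusters. Write
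$$\Gamma_{n,m}=\sup_{\lambda>0}\{\mathbf E_{n,m+1}(\lambda)-\mathbf E_{n,m}(\lambda)\},\qquad \rho_n=\sup_{I\text{ interval}}|F_n(I)-F(I)|.$$
The excess difference test of Müller and Sawitzki, calibrated by their oscillation bound, rejects $\mathcal M_m$ when $\Gamma_{n,m}$ exceeds the upper $\alpha$ quantile of the distribution-free variable $\rho_n$.

*Example (staircases).* Let $s>0$ and $w_1,\dots,w_N\ge-s/2$. Starting at $0$, lay out $N$ adjacent blocks, the $i$th made of three cells of length $r^i$. Spread the masses
$$s+w_i,\qquad s,\qquad s/2$$
uniformly over these cells, and divide by the total mass $Z$. Take the integer $r$ so large that the density on each block is below its minimum on the preceding block. This choice depends only on an upper bound for $w_i/s$.

If all $w_i\ge0$, the density is nonincreasing on $(0,\infty)$. Suppose instead that $j$ of the $w_i$ equal $-v$, where $0<v\le s/2$, and the others are nonnegative. Then $F\in\mathcal M_{j+1}$, there are at most two clusters at each level, and
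$$d_m(F)\ge (j-2m+1)\,v/(2Z).\tag{2}$$
Indeed, in a block with $w_i=-v$ the middle cell outweighs each neighbor by at least $v/Z$. A density that is monotone on this block is therefore at $L^1$ distance at least $v/Z$ from $f$ there. At most $2m-1$ blocks have a turning point in their interior.

**Proposition 1.** For $M\ge3$ and $0<\epsilon\le1/20$ there is an $F\in\mathcal M_M$ with $d_1(F)\ge\epsilon$ under which
$$\Gamma_{n,1}\le\rho_n+5\epsilon/(M-1)\quad\text{for all }n.$$

Since $\sqrt n\rho_n$ has a continuous limit law, the power against these alternatives is at most $\alpha+o(1)$ when $n\to\infty$ with $n=o(M^2/\epsilon^2)$. For $m\ge2$ no sample size helps.

**Proposition 2.** For $M\ge3$ and $\delta>0$ there is an $F\in\mathcal M_M$ such that, for all $2\le m<M$ and all $n$,
$$d_m(F)\ge1-m/M-\delta,\qquad \mathbf E_{m+1}\equiv\mathbf E_m,\qquad \Gamma_{n,m}\le\rho_n .$$

On $\mathcal M_M$ one always has $d_m\le1-m/M$, by conditioning on the $m$ heaviest humps. The test can thus have power at most $\alpha$ at almost the largest possible distance from the hypothesis.

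## 3. A LOWER BOUND FOR ALL TESTS

From now on $\gamma\in(0,1)$ is fixed, and
$$M\ge2,\qquad 1\le m\le M^{1-\gamma}.\tag{3}$$
The letters $c,C$ denote positive constants that depend at most on $\gamma$ and may change from line to line.

**Theorem 1.** There is an $\epsilon_0=\epsilon_0(\gamma)\in(0,1/2]$ such that, under (3) and for $0<\epsilon\le\epsilon_0$,
$$n^*(m,M,\epsilon)\ge cR(M,\epsilon).$$

For large $M$ the proof uses staircases with random $w_i$. Under the hypothesis the $w_i$ are nonnegative. Under the alternative about $M/2$ of them are slightly negative. The two laws of $w_i$ share their first $3\log M$ moments, so the positive steps conceal the negative ones.

The jumps can be smoothed over arbitrarily short intervals without adding modes. The theorem therefore also holds for bounded continuous densities, the setting of Müller and Sawitzki.

## 4. A TEST BASED ON LOCAL EXCESS MASS

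We work with four independent Poisson processes $\xi_0,\dots,\xi_3$, each with mean measure $\mu=nF$. For $n\ge400$ they can be generated from $5n$ observations, except with probability at most $.01$. In the exceptional case the test accepts.

*Local Excess Mass.* For a triple $x<y<z$ put $\theta=(y-x)/(z-x)$ and
$$T(x,y,z)=\theta\,\mu(y,z)-(1-\theta)\,\mu(x,y).\tag{4}$$
This is $nH_\lambda((y,z))$, where $\lambda$ is the mean density on $(x,z)$. It is also the height at $y$ of the chord of $nF$ over $[x,z]$, minus $nF(y)$. Call $t=\mu(x,z)$ the *mass* of the triple, and note that $|T|\le t$.

For a triple within one piece of $\Pi$, put $T^\Pi=T$ if the piece is falling and $T^\Pi=-T$ if it is rising. If $f$ follows $\Pi$, then $T^\Pi\le0$.

The violations to be detected may be much smaller than their standard errors. We therefore use scores whose expectations are bounded where $T^\Pi\le0$ and grow rapidly once $T^\Pi>0$.

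**Lemma 1.** Let $k\ge1$, $\sigma\ge1/k$, $S=\max(\sigma,k)$, and $\beta\ge12\sqrt{kS}$. There are real functions $\psi^+,\psi^-$ of $\theta$ and of the counts of $\xi_1,\xi_2,\xi_3$ in $(x,y)$ and $(y,z)$ such that, for every $F$ with a density and every triple:

(i) $\mathbb E\psi^\pm\ge0$, and $\mathbb E\psi^\pm\le\min\{1,(\sigma/t)^3\}$ if $\pm T\le0$;

(ii) $\mathbb E\psi^\pm\ge\frac1{36}\exp\{2k\sqrt{\pm T/\beta}\}$ if $t\le\sigma$ and $0\le\pm T\le\beta$;

(iii) $\mathbb E(\psi^\pm)^2\le\exp\{370k-kt/(4S)\}$.

*The Test.* Let $C_0\ge1$ be a large absolute constant and $M_0=M_0(\gamma)$ a large integer. Put
$$\phi(s)=C_0\big\{\sqrt{s\log(en/s)}+\log(en/s)\big\},\qquad k=\frac{\gamma\log M}{1000}.$$
For $M<M_0$ let $\Sigma$ be empty. Otherwise let $\Sigma$ consist of the numbers $\sigma=2^j$, $j\in\mathbb Z$, with
$$\sigma\ge1/k,\qquad(\log M)^{-9}\le\sigma M/n\le(\log M)^9 .$$
For $\sigma\in\Sigma$ take the scores of Lemma 1 with $\beta=12C_0\sqrt{S\log M}$, and define
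$$U_\sigma(\Pi)=\frac1{n\sigma^2}\sum\psi^\pm(x,y,z).$$
The sum runs over triples of points of $\xi_0$ lying in one piece of $\Pi$, with sign $+$ on falling pieces and $-$ on rising pieces.

Fix a countable $d$-dense subset $\mathcal G$ of $\mathcal M_m$ whose members have positive densities, and fix a pattern for each member. The test accepts if some $G\in\mathcal G$, with its pattern $\Pi$, satisfies both
$$|\xi_0(I)-nG(I)|\le\phi(s)\quad\text{for all intervals }I\text{ and all }s>0\text{ with }nG(I)\le s\le n,\tag{5}$$
$$U_\sigma(\Pi)\le2\quad\text{for all }\sigma\in\Sigma.\tag{6}$$

Searching a confidence region for a distribution with few modes goes back to Donoho (1988); see also Davies and Kovac (2004). Condition (5) is a multiscale bound in the spirit of Dümbgen and Walther (2008), and it detects single large violations. Condition (6) accumulates small ones.

**Theorem 2.** Under (3) and for $0<\epsilon\le1/2$,
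$$n^*(m,M,\epsilon)\le CR(M,\epsilon).$$
The bound is attained by the test (5)–(6).

## 5. THE ORDER OF THE SAMPLE SIZE

Theorems 1 and 2 give $n^*\asymp R(M,\epsilon)$ under (3) and for $\epsilon\le\epsilon_0$. The first term of (1) dominates when $\epsilon\log^2(1/\epsilon)\ge(\log M)^{-2}$. For fixed $\epsilon$ the order is $M/\log M$, so the sample may be much smaller than the number of modes. For fixed $M$ and $n\to\infty$, the smallest detectable distance is of order $\sqrt{M/n}\,(\log M)^{-3/2}$.

The same order holds for the monotonicity problem of Daskalakis et al. (2014), for large $M$ and unrestricted domain size. For the lower bound, the staircases have integer cell boundaries and are monotone under the hypothesis. For the upper bound, spread each atom over a unit interval and restrict $\mathcal G$ to the pattern $t_1=0$. The proof of Theorem 2 treats each pattern separately and applies unchanged.

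The lower bound uses densities whose heights range over many orders of magnitude, so it does not settle the problem for densities bounded above and below on their support. The case of $m$ comparable to a large $M$ is also not covered. Our test establishes the order of the sample size, but its constants are too large for practical use.

## APPENDIX A: PROOFS

*Proof of Propositions 1 and 2.* We start from the argument behind the oscillation bound of Müller and Sawitzki. Suppose $\Gamma_{n,m}>\rho_n+\eta$ with $\eta\ge0$. Then for some $\lambda$ a union of $m+1$ intervals has $H_{n,\lambda}$ value above $\mathbf E_{n,m}(\lambda)+\rho_n+\eta$. Deleting an interval or filling a gap leaves $m$ intervals. Hence
$$H_\lambda>\eta\text{ on each of the }m+1\text{ intervals},\qquad H_\lambda<-\eta\text{ on each gap}.\tag{A.1}$$

For Proposition 1 take a staircase with $N=M-1$ and all $w_i=-v$, where $v=10\epsilon s$. Since $2Ns\le Z\le5Ns/2$, (2) gives $d_1(F)\ge\epsilon$, and $\eta=v/Z\le5\epsilon/(M-1)$. For every $x>0$ we have $\int_x^\infty(f-f(x))^+\le\eta$. The gap in (A.1) would contain a point $x>0$ with $f(x)<\lambda$. The interval to its right then has $H_\lambda\le\eta$, a contradiction.

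For Proposition 2 take adjacent intervals $V_0,P_1,V_1,\dots,P_M,V_M$ of lengths $|P_i|=r^{2i}$ and $|V_i|=r^{2i+3}$. Let $f$ be proportional to $r^{-2i}$ on $P_i$, to $r^{-2i-4}$ on $V_i$ for $1\le i<M$, and to $0$ elsewhere. A nonempty level set consists of some $P_i$ and, if $i>1$, the interval extending from $P_1$ through $P_{i-1}$. There are thus at most two clusters. So $\mathbf E_{m+1}\equiv\mathbf E_m$ for $m\ge2$, and (A.1) is impossible with $\eta=0$.

Let $G\in\mathcal M_m$. Each $V_i$ contains a point, other than a turning point, where $g\le r^{-2i-3}$. If $G(P_i)>1/r$, then $g>r^{-2i-1}$ on a subset of $P_i$ of positive measure. In that case $g$ rises and falls between the chosen points of $V_{i-1}$ and $V_i$, which can happen for at most $m$ indices. Therefore $d(F,G)\ge(M-m)\{F(P_1)-1/r\}$, and this tends to $1-m/M$ as $r\to\infty$. ∎

### The Lower Bound

**Lemma 2.** Let $k\ge1$ be an integer, and suppose
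$$0<v\le\min(B,s/2),\qquad B^2\le k(s+2B)/200,\qquad 0<p\le\tfrac12e^{-3k\sqrt{v/B}}.\tag{A.2}$$
There are finitely supported laws $\nu_0$ on $[0,2B]$ and $\nu_1$ on $\{-v\}\cup[0,2B]$ with $\nu_1\{-v\}=p$ and $\int|w|\,d\nu_i\le v$, such that the mixtures $\int\mathrm{Poisson}(s+w)\,d\nu_i(w)$, $i=0,1$, are within $e^{-k}$ in total variation.

*Proof.* Let $x_0,\dots,x_k$ be the extremal points of the Chebyshev polynomial of degree $k$ on $[v,v+B]$. Let $l_i$ be the values at $-v$ of the associated Lagrange basis polynomials. Their signs alternate, so
$$\Lambda:=\sum|l_i|=\cosh\{k\operatorname{arcosh}(1+4v/B)\}\le e^{3k\sqrt{v/B}}.$$
In particular $p(1+\Lambda)\le1$. Interpolating $x^{j-1}$ gives
$$(-v)^j+\sum_i l_i\,(v/x_i)\,x_i^j=0,\qquad1\le j\le k.$$

Let $\nu_1$ put mass $p$ at $-v$ and mass $pl_iv/x_i$ at each $x_i$ with $l_i>0$. Let $\nu_0$ put mass $p|l_i|v/x_i$ at each $x_i$ with $l_i<0$. Complete both to probability laws by mass at $0$, which is possible because $x_i\ge v$. Their first $k$ moments agree, and $\int|w|\,d\nu_i\le p(1+\Lambda)v\le v$.

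Write $\pi_a$ for the Poisson probabilities with mean $a$, and $\bar\pi_0,\bar\pi_1$ for the two mixtures. Put $a_0=s+2B$. We have $\sum_x\pi_a(x)\pi_{a'}(x)/\pi_{a_0}(x)=e^{(a-a_0)(a'-a_0)/a_0}$ and $|s+w-a_0|\le3B$. Expanding the exponential yields
$$\sum_x\frac{(\bar\pi_1(x)-\bar\pi_0(x))^2}{\pi_{a_0}(x)}\le4\sum_{j>k}\frac{(9B^2/a_0)^j}{j!}\le4\sum_{j>k}e^{-2j}\le4e^{-2k},$$
since $9B^2/a_0\le ke^{-3}$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 1.* First let $M$ exceed a large constant depending on $\gamma$, and put $k=\lceil3\log M\rceil$. Consider parameters satisfying (A.2) and, with $N=\lceil M/(2p)\rceil$,
$$pv/s=400\epsilon,\qquad N\le M^2,\qquad Ns\ge200.\tag{A.3}$$
We claim that $n^*>Ns$.

Form a staircase with $w_1,\dots,w_N$ drawn independently from $\nu_0$, or from $\nu_1$. Under $\nu_0$ it belongs to $\mathcal M_1$. Under $\nu_1$ the number of negative $w_i$ lies in $[M/3,M-1]$ with probability at least $.99$, and Markov's inequality gives $Z\le28Ns$ with probability at least $.98$. Also $2m\le M/6$ and $N\le M/p$. By (2), with probability at least $.97$,
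$$F\in\mathcal M_M,\qquad d_m(F)\ge pv/(336s)>\epsilon.$$

Observe a Poisson process with mean measure $ZF$. The counts in the first cells of the blocks are sufficient for $(w_i)$. By Lemma 2, the two mixture laws of the process are within $Ne^{-k}\le1/M$ in total variation.

Since $Z\ge2Ns$, the process has at least $Ns$ points with probability at least $.99$. A test with sample size at most $Ns$ could be applied to a random selection of them. If it met the error requirements, its rejection probabilities under the two mixtures would differ by at least $1/3-.05$. This proves the claim.

We make two choices of parameters. Both satisfy (A.2) and (A.3) for small $\epsilon$ and large $M$.

(a) Take $p=1/50$, $s=(3\cdot10^5\epsilon)^{-2}k^{-3}$, $B=\sqrt{sk}/15$, and $v=B/k^2$. Then $Ns\ge cM/(\epsilon^2\log^3M)$.

(b) If $\epsilon\ge1/M$, put $L=\log(1/\epsilon)\le k/3$. Take $p=800\epsilon$, $B=k/100$, $v=BL^2/(36k^2)$, and $s=2v$. The last condition in (A.2) becomes $800\epsilon\le\sqrt\epsilon/2$. Here $Ns\ge cML^2/(\epsilon\log M)$.

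If $\epsilon<1/M$, the ratio of the first term of (1) to the second is at most $\epsilon\log^4(1/\epsilon)\le5$, so (a) suffices.

For bounded $M$ we need only $n^*\ge c/\epsilon^2$. Let $f$ be proportional to $1+(-1)^j\delta$ on $(j,j+1)$, $0\le j\le2m$, where $\delta=4m\epsilon<1$. Then $F\in\mathcal M_{m+1}\subset\mathcal M_M$. For $G\in\mathcal M_m$ and almost every $x\in(0,1)$, the values $g(x+j)$ cannot strictly fall and rise $m$ times in turn. Hence $d_m(F)\ge\delta/(2m+1+\delta)>\epsilon$. The chi-squared divergence of $F$ from the uniform law on $(0,2m+1)$ is at most $4\delta^2$, so $n^*\ge c/\delta^2$. ∎

### The Upper Bound

Rejection probabilities at a fixed sample size are continuous in $d$. A density can be made positive, without changing its pattern, by mixing in a little of a density that is constant between the extreme turning points and has exponential tails. It therefore suffices to treat $F\in\mathcal G$ under the hypothesis and, after halving $\epsilon$, positive densities under the alternative.

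We assume $f>0$ from now on. In the coordinate $u=nF(x)$, the measure $\mu$ becomes Lebesgue measure on $(0,n)$. The triples with mass in $dt$ have $\mu^3$ measure at most $nt\,dt$.

Let $k$ be as in Section 4. The moment formula for Poisson processes gives
$$\Phi_\sigma(\Pi):=\mathbb EU_\sigma(\Pi)=\frac1{n\sigma^2}\int\mathbb E\psi^\pm\,d\mu^3,\tag{A.4}$$
where the integral is over triples within a piece. The integrand is nonnegative.

**Lemma 3.** If $C_0$ and $M_0$ are large enough, the following has probability at least $.9$: condition (5) holds with $G=F$, and $|U_\sigma(\Pi)-\Phi_\sigma(\Pi)|\le1/2$ for all $\sigma\in\Sigma$ and all $m$-patterns $\Pi$.

*Proof.* Work in the coordinate $u$, and put $s_j=n2^{-j}$ for $j\ge0$. Every interval of length at most $s_j$ lies in one of $2^j$ windows of length at most $2s_j$. By the exponential maximal inequality, the centered counting process on a window exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(4s_j+2x)\}$. Take $x$ to be a large multiple of $\sqrt{s_j(j+1)}+j+1$, and sum over windows and $j$. This gives (5) with probability at least $.95$.

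Fix $\sigma\in\Sigma$ and put $\ell=32S\log M$. Note that $S/\sigma\le k^2$. By Lemma 1(iii), the expected absolute contribution to $U_\sigma$ of all triples with $t>\ell$, with both signs, is at most
$$2\sigma^{-2}e^{185k}\int_\ell^\infty te^{-kt/(8S)}dt=O(M^{-2}).$$

For the remaining triples, cut $(0,n)$ into $\lceil n/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. Let $Y_i^\pm$ be the sum of $\psi^\pm$ over triples of $\xi_0$ with $t\le\ell$ and first point in block $i$. Let $Y_i^*$ be the corresponding sum of $|\psi^+|+|\psi^-|$. These variables depend only on blocks $i$ and $i+1$. Conditioning on $\xi_0$ and using the sixth Poisson moment gives
$$\mathbb E(Y_i^*)^2\le V^2:=C\ell^6e^{370k}.$$

Given $\Pi$, there are at most $4m$ indices $i$ for which block $i$ or $i+1$ contains a turning point. Their centered contribution is at most
$$\sqrt{4m}\,\Big\{\sum_i(Y_i^*+\mathbb EY_i^*)^2\Big\}^{1/2}$$
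in absolute value. The other indices form at most $2m$ runs, each with a fixed sign. Every run is a disjoint union of dyadic runs, at most two of each length. By Cauchy–Schwarz, the contribution of one length is at most $\sqrt{4mW}$. Here $W$ is the sum, over both signs and all dyadic runs of that length, of the squared centered sums of the $Y_i^\pm$. One-dependence gives $\mathbb EW\le6\lceil n/\ell\rceil V^2$.

These bounds do not involve $\Pi$, and there are $O(\log M)$ lengths. Therefore
$$\mathbb E\sup_\Pi|U_\sigma-\Phi_\sigma|\le C(\log M)(\ell/\sigma)^3e^{185k}\sqrt{m\sigma/n}+O(M^{-2})=O(M^{-\gamma/4}),$$
uniformly in $n$ and $F$. Since $|\Sigma|=O(\log\log M)$, Markov's inequality completes the proof. ∎

For an interval $J$ within a piece of $\Pi$, define its *defect* $\operatorname{def}(J)$ as the supremum of $(T^\Pi)^+$ over triples in $J$.

**Lemma 4.** Let $F\in\mathcal M_M$, let $\Pi$ be an $m$-pattern, and suppose $d(F,G)\ge\epsilon$ for every $G$ following $\Pi$. Then for some $1\le K\le4M$ there are $K$ nonoverlapping intervals, each within a piece, with defects exceeding
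$$v_K=\frac{n\epsilon}{100}M^{-1/4}K^{-3/4}.$$

*Proof.* Truncate the pieces to a compact interval of probability at least $1-\epsilon/2$ that contains all turning points. For $J$ within a falling piece, let $f_J$ be the derivative of the least concave majorant of $F$ on $J$, extended by zero. On rising pieces use the greatest convex minorant. The normalized sum of the $f_I$ over the truncated pieces $I$ follows $\Pi$. Hence
$$\sum_I\int_I|f-f_I|\ge\epsilon.\tag{A.5}$$

The turning points of $f$ and $\Pi$ cut these pieces into at most $4M$ cells, on each of which $f$ is monotone. On a cell $J$, either $f_J=f$, or $f_J$ is the mean of $f$ and $f-f_J$ changes sign once. In both cases
$$n\int_J|f-f_J|\le2\operatorname{def}(J).\tag{A.6}$$

Next let $J=J'\cup J''$ lie within a piece, where $J'$ and $J''$ meet at $y$. We claim that
$$n\int|f_J-f_{J'}-f_{J''}|\le2\operatorname{def}(J).\tag{A.7}$$
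By reflection assume the piece is falling. Let $\hat F$ be the majorant on $J$, and let $\tilde F$ be the concatenation of the majorants on $J'$ and $J''$. On any component of $\{\hat F>\tilde F\}$ the function $\hat F$ is linear. Such a component must contain $y$, since otherwise $\tilde F$ would be concave on it. On each side of $y$ within the component, $\hat F-\tilde F$ is convex, nonnegative, and zero at the outer end, hence monotone. Its total variation is therefore $2\{\hat F(y)-F(y)\}$. The chord interpretation of (4) gives (A.7).

Now merge the cells of each piece in pairs from the left, and repeat until the piece is recovered. Count the cells as round $0$. Round $j$ creates at most $8M2^{-j}$ nonoverlapping intervals. If the lemma failed, the $i$th largest defect in each round would be at most $v_i$. Then (A.5)–(A.7) would give
$$n\epsilon\le2\sum_{j\ge0}\ \sum_{i\le8M2^{-j}}v_i\le\frac{8\cdot8^{1/4}}{100}\,n\epsilon\sum_{j\ge0}2^{-j/4}<n\epsilon.\qquad∎$$

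A defect is witnessed by one triple, whereas (A.4) is an integral. The next lemma connects the two.

**Lemma 5.** Let $J$ lie within a piece, with $\operatorname{def}(J)>v>0$ and $\mu(J)\le s_0$, and let $b\ge v$. For an absolute constant $c_0\in(0,1]$, at least one of the following holds.

(a) Some triple in $J$ has mass at most $2b$ and $T^\Pi\ge c_0v$.

(b) For some $h\in[b,s_0]$, with $\tau=h/s_0$, the triples in $J$ with mass at most $2h$ and $T^\Pi\ge c_0\tau^{1/4}v$ have $\mu^3$ measure at least $c_0\tau^{1/4}h^3$.

*Proof.* Assume the piece is falling. By continuity, shrink $J$ to a compact interval with defect exactly $v$, and then to the span of a maximizing triple. After an affine change of variable, $J=[0,s]$ with $s=\mu(J)$. Then
$$0\le x-\mu(0,x)\le v\qquad(0\le x\le s).$$
The middle expression is $T(0,x,s)$, which gives the upper bound. If it were negative, moving one end of the maximizing triple to $x$ would increase $T$.

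Let $Q$ be the inverse of $x\mapsto\mu(0,x)$ and put $q(u)=Q(u)-u$. Then $0\le q\le v$, $q(0)=q(s)=0$, and $q(r)=v$ for some $r$. For $u_1<u_2<u_3$ define
$$D=q(u_2)-\frac{(u_3-u_2)q(u_1)+(u_2-u_1)q(u_3)}{u_3-u_1}\le v.$$
The triple $(Q(u_i))$ has mass $t=u_3-u_1$. If $D\ge0$, substitution in (4) gives
$$T=\frac{t\,D}{Q(u_3)-Q(u_1)}\ge\frac{D}{1+v/t}.\tag{A.8}$$

An *$h$-box* is a product of three ordered nonoverlapping subintervals of $[0,s]$, each of length at least $h/8$, all within an interval of length $2h$. Let $e(h)$ be the supremum over $h$-boxes of the mean of $D^+$. For a box, let $\bar D$ be given by the formula for $D$, with the midpoints of the three intervals in place of the $u_i$ and the means of $q$ over them in place of the $q(u_i)$. Averaging $(u_3-u_1)D$ over the box gives $\bar D$ times the distance between the outer midpoints. That distance is at least $h/4$, so
$$\bar D\le8e(h).\tag{A.9}$$

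Put $h_j=2^{-j}\min(r,s-r)$ for $j\ge0$, and
$$\omega=\sup_{t\le2b}D^+,\qquad\Omega=\omega+8\sum_{h_j\ge b}e(h_j).$$
We show that
$$v\le19\,\Omega.\tag{A.10}$$
This step is symmetric under reflection of $q$, so take $r\le s/2$.

For $h\le r$ let $g(h)$ be the mean of $q$ over $h/2<|u-r|<h$. Apply (A.9) with the two halves of this set as outer intervals, and either half of $h/4<|u-r|<h/2$ as middle interval. Averaging the two inequalities gives $g(h/2)-g(h)\le8e(h)$. For $h<b$, triples symmetric about $r$ give $v-g(h)\le\omega$. Telescoping yields $v-g(r)\le\Omega$. Since $q\le v$,
$$\int_0^{r/2}(v-q)\le r\Omega.\tag{A.11}$$

Let $a(h)$ be the mean of $q$ over $[h/2,h]$, and put $\tilde a(h)=2a(h/2)-a(h)$. By (A.11), $a(r/4)\ge v-8\Omega$, so $\tilde a(r/2)\ge v-16\Omega$. On the other hand, the box $[h/8,h/4]\times[h/4,h/2]\times[h/2,h]$ gives
$$\tilde a(h)-\tilde a(h/2)=3\bar D\le24e(h).$$
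For $h<b$, the triples $(0,u,2u)$ give $\tilde a(h)\le2\omega$. Telescoping yields $\tilde a(r/2)\le3\Omega$, and (A.10) follows.

Suppose $\omega<v/38$. Then $\sum_{h_j\ge b}e(h_j)\ge v/304$. Since $\sum_j(h_j/s_0)^{1/4}<6.3$, for some $h=h_j\ge b$ there is an $h$-box on which $D^+$ has mean at least $w=\tau^{1/4}v/2000$. As $D\le v$, a fraction at least $w/(2v)$ of the box has $D\ge w/2$. The box has volume at least $h^3/512$, and on it $v/8\le t\le2h$. Now (A.8) gives (b).

Otherwise some triple has $t\le2b$ and $D>\kappa v$, where $\kappa=1/40$. If $t\ge\kappa^2v/2$, then (A.8) gives (a). If $t<\kappa^2v/2$, monotonicity of $Q$ gives $q(u_2)-q(u_3)\le t<\kappa v$, which forces $q(u_2)-q(u_1)\ge\kappa v$. It also gives $s-u_2\ge q(u_2)\ge\kappa v$. Replace $u_3$ by $u_2+\kappa v$. The new triple has $\kappa v\le t\le v$ and
$$D\ge q(u_2)-q(u_1)-\frac{u_2-u_1}{t}\,v\ge\kappa v/2.$$
Again (A.8) gives (a). ∎

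*Proof of Theorem 2.* Take $n=\lceil AR(M,\epsilon)\rceil$. The constant $A$ is chosen last, and the constants $c,C$ below do not depend on it. We show that the test decides correctly on the event of Lemma 3.

If $F\in\mathcal G$ has pattern $\Pi$, then Lemma 1(i) gives
$$\Phi_\sigma(\Pi)\le\sigma^{-2}\int_0^\infty t\min\{1,(\sigma/t)^3\}\,dt=3/2.$$
So (5) and (6) hold with $G=F$, and the test accepts.

Now let $F\in\mathcal M_M$ with $d_m(F)\ge\epsilon$. Suppose some $G$ with pattern $\Pi$ satisfies (5) and (6). Then
$$\Phi_\sigma(\Pi)\le5/2\qquad(\sigma\in\Sigma).\tag{A.12}$$
We derive a contradiction in three steps.

*Step 1: There is no large violation.* Every triple within a piece and of mass at most $s\le n$ satisfies
$$T^\Pi\le6C_0\sqrt{s\log(en/s)}.\tag{A.13}$$
Suppose that $w=T^\Pi$ is larger. Since $w\le s$, we have $\log(en/s)\le s$. For $s\le s'\le n$ it follows that
$$\phi(s')\le2C_0\sqrt{s'\log(en/s)}<(w/3)\sqrt{s'/s}\le s'/3.$$
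Take $s'=\max\{s,nG((x,z))\}$. Applying (5) to both $F$ and $G$ gives $s'\le2s$. It also shows that $nF$ and $nG$ differ on each of $(x,y)$ and $(y,z)$ by at most $\phi(s)+\phi(s')<w$. Thus $T^\Pi>0$ under $G$ as well, which is impossible.

*Step 2: There are many small violations.* Take the $K$ intervals of Lemma 4, and put $v=v_K$ and $s_0=4n/K$. One of the intervals has mass at most $n/K$. By (A.13), $n\epsilon^2\le C\sqrt{MK}\log M$, and so
$$K\ge cA^2M/\log^8M.$$
For $M<M_0$ and large $A$ this contradicts $K\le4M$. We may therefore assume $M\ge M_0$ and $K\ge M/\log^8M\ge8m$.

We have $s_0/v=400(M/K)^{1/4}/\epsilon>1$ and $M/K\ge1/4$. The two terms of (1) give, respectively,
$$kv\ge cA\log^2(es_0/v),\qquad k^3v^2\ge cAs_0.\tag{A.14}$$

Discard the intervals of mass above $s_0$. Also discard the first of the $K$ intervals in each falling piece and the last in each rising piece. At least $K/2$ intervals remain.

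Any power of two with $\sigma\ge1/k$ and $s_0/k^4\le\sigma\le4s_0$ belongs to $\Sigma$. For such $\sigma$, (A.13) shows that $T^\Pi\le\beta$ whenever $t\le\sigma$. Thus Lemma 1(ii) applies to every triple within a piece that has $t\le\sigma$ and $T^\Pi\ge0$.

*Step 3: The small violations accumulate.* By (A.12),
$$X:=\sum_{\sigma\in\Sigma,\ \sigma\le4s_0}(\sigma/s_0)\,\Phi_\sigma(\Pi)\le20.$$
For a remaining interval $J$, let $X_J$ be the part of $X$ that comes, through (A.4), from triples with middle point in $J$. We show that $KX_J\ge100$ for large $A$. Summing over $J$ then gives $X\ge50$, a contradiction.

Apply Lemma 5 with $b=\max(k,v,s_0/k^4)$.

In case (b), let $\sigma$ be the power of two in $[2h,4h)$. Then $S=\sigma$ and $\beta\le C\sqrt{hk}$. On the triples supplied by the lemma, (A.14) gives $k^2T^\Pi/\beta\ge c\sqrt A\,\tau^{-1/4}$. Hence
$$KX_J\ge c\,\frac{K\tau^{1/4}h^3}{n\sigma s_0}\exp\{cA^{1/4}\tau^{-1/8}\}\ge c\,\tau^{9/4}\exp\{cA^{1/4}\tau^{-1/8}\}.$$
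This tends to infinity with $A$, uniformly in $0<\tau\le1$.

In case (a), the triple has mass at most $s=\min(2b,s_0)$, and (A.13) gives $v^2\le Cbk$. By (A.14), this excludes $b=s_0/k^4$ for large $A$. In the other two cases it yields $b\le Ck$. Let $\sigma$ be the power of two in $[2s,4s)$. Then $\sigma\ge v\ge1/k$, so $\sigma\in\Sigma$, and $\beta\le Ck$.

Assume by reflection that the piece is falling. Let $(u_1,u_2,u_3)$ be the triple in the coordinate $u$, and put $w=c_0v$. By (4), $u_3-u_2\ge w$. Move $u_1$ and $u_3$ to the left and $u_2$ to the right, each by at most $w/4$. The order is preserved and $\theta$ does not decrease, so (4) shows that $T$ stays at least $w/2$.

The moved triples have mass at most $\sigma$ and middle point in $J$. They stay within the piece, because another interval of mass at least $v$ precedes $J$ there. Their measure is $(w/4)^3$. By Lemma 1(ii) and (A.14),
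$$KX_J\ge c\,\frac{Kv^3}{n\sigma s_0}\,e^{c\sqrt{kv}}\ge c\,(v/s_0)^3(es_0/v)^{c\sqrt A}.$$
This also tends to infinity with $A$, uniformly in $v/s_0\le1$.

Both error probabilities of the test based on $5n$ observations are therefore at most $.11$. ∎

## APPENDIX B: CONSTRUCTION OF THE SCORES

We prove Lemma 1. Each score is a product of three independent factors.

*Amplifying the Violation.* Put
$$P(u)=\cosh^2\!\big(k\sqrt{u(2-u)}\big)\Big(\frac{\sin u}{u}\Big)^2.$$
This is an entire function of exponential type at most $4k$, nonnegative on the real line. It satisfies
$$P\le1\text{ on }(-\infty,0],\qquad P(u)\ge\tfrac16e^{2k\sqrt u}\text{ on }[0,1],\qquad\int P\le\pi e^{2k}.$$
By the Paley–Wiener theorem, $P(u)=\int_{-4k}^{4k}p(\omega)e^{i\omega u}d\omega$ with $|p|\le e^{2k}/2$.

Let $N'=\xi_1(x,y)$ and $N''=\xi_1(y,z)$, and define
$$\hat P^\pm=\int_{-4k}^{4k}p(\omega)\Big(1\mp\frac{i\omega(1-\theta)}\beta\Big)^{N'}\Big(1\pm\frac{i\omega\theta}\beta\Big)^{N''}d\omega .$$
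This is real because $p(-\omega)=\overline{p(\omega)}$. A Poisson variable $N$ with mean $a$ satisfies $\mathbb E(1+\zeta)^N=e^{a\zeta}$ for complex $\zeta$. Since $16k^2/\beta^2\le k/(9S)$, we obtain
$$\mathbb E\hat P^\pm=P(\pm T/\beta),\qquad\mathbb E(\hat P^\pm)^2\le16k^2e^{4k}e^{kt/(9S)}.$$

*Selecting the Scale.* Put
$$w(t)=\Big(\frac{\sin\sqrt{t/\sigma}}{\sqrt{t/\sigma}}\Big)^6=\sum_{j\ge0}a_jt^j.$$
For $t>0$ we have $0\le w(t)\le\min\{1,(\sigma/t)^3\}$, and $w\ge1/3$ on $[0,\sigma]$. The function $(\sin u/u)^6$ is the characteristic function of a variable bounded by $6$, so $|a_j|\le(36/\sigma)^j/(2j)!$.

With $N=\xi_2(x,z)$, set $\hat w=\sum_ja_jN(N-1)\cdots(N-j+1)$. Then $\mathbb E\hat w=w(t)$ and $|\hat w|\le e^{6\sqrt{N/\sigma}}$. Since $1/\sigma\le k^2/S$,
$$12\sqrt{N/\sigma}\le360k+kN/(10S).$$
As $k\le S$, it follows that $\mathbb E\hat w^2\le e^{360k}e^{kt/(9S)}$.

*Removing Long Triples.* Let $\chi$ be the indicator of $\xi_3(x,z)\le2S$. Markov's inequality gives $\mathbb E\chi\ge1/2$ for $t\le\sigma$. For every $t$,
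$$\mathbb E\chi\le\mathbb E\exp\{(k/S)(2S-\xi_3(x,z))\}\le e^{2k}e^{-kt/(2S)}.$$

Set $\psi^\pm=\hat P^\pm\hat w\chi$. Multiplying the three expectations proves (i) and (ii). Multiplying the three second moments proves (iii), since $16k^2\le e^{4k}$ and $1/2-2/9\ge1/4$. ∎
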